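# CONDITIONAL EXTREMES FROM A NETWORK OF RAINGAUGES: NEARLY OPTIMAL CONFIDENCE INTERVALS UNDER ARBITRARY SPATIAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract** − A heavy-tailed quantity is recorded at $N$ gauges on $2n$ independent and identically distributed occasions. Nothing is assumed on the dependence between gauges, and $N$ may be much larger than $n$. The log-exceedance probabilities at geometrically spaced thresholds are supposed to lie in a known convex set, with increments bounded away from zero and infinity. We construct finite-sample confidence intervals for the conditional tail index and for log-return periods, using weights on gauges and thresholds that are learnt from the data. For every dependence structure, and for margins interior to the model, their expected length is locally minimax up to a factor of order $\log^2 n\,\log(Nn)$. To this accuracy, the optimal length depends on the dependence structure only through pairwise exceedance probabilities. In a Hölder model with second-order parameter $-\beta$, we also show that any interval valid under all dependence structures has expected length at least of order $n^{-\beta/(1+\beta)}$ at every interior point. This holds for every $N$, even if the gauges happen to be independent.

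**Keywords** − Conditional tail index, return periods, spatial dependence, station-year method, honest confidence intervals.

**AMS Subject classifications** − 62G32, 62G15, 62C20.

## 1 Introduction

Rainfall records are short compared with the return periods of interest, and hydrologists compensate by pooling neighboring gauges. This is the station-year method, see [3]. Gardes and Girard [14] gave it a nonparametric form. They estimate the conditional tail index and extreme quantiles from weighted log-spacings of the nearest observations, prove asymptotic normality, and discuss the choice of the weights. Their theory is for independent observations, whereas their data come from 142 gauges which record the same storms. It therefore leaves open how much precision such a network really provides, and which weights deliver it.

The effect of dependence between sites has long been studied by simulation [17]. For a fixed number of dependent sites with a common tail index, a pooled likelihood estimator is analyzed in [12], and optimal combinations of Hill estimators are derived in [7, 9, 18]. In [7] the number of samples may also grow, provided they are independent. Tests of equality of many dependent tail indices are given in [6], and extremal regression under mixing conditions is treated in [8]. For a single sample, optimal rates and risk bounds are found in [11, 15], and uniformly valid confidence sets in [4, 24]. We know of no result giving the best precision attainable, among all procedures, from a large network with unknown dependence.

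We address this problem when the occasions are independent and the margins obey known convex constraints at geometrically spaced thresholds. An interval is called *honest* if it has the nominal coverage for all such margins and all dependence structures. There are three results.

1. We build an honest interval whose expected length is bounded by a constant times the value of a convex program (Theorem 1). This program involves the true covariance matrix of the exceedances, which the procedure does not know. No sparsity, mixing or multivariate regular variation is needed.
2. Up to logarithmic factors, no honest interval does better (Theorem 2). This is a local minimax statement. It holds around every dependence structure, for margins interior to the model.
3. Space can replace time only up to a limit (Theorem 3). At interior points of a Hölder model with second-order parameter $-\beta$, honest intervals have length at least of order $n^{-\beta/(1+\beta)}$. A network is thus never worth more, in order, than $n^{\beta/(1+\beta)}$ identical gauges known to be independent.

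The first two results fit together for the following reason. A regional storm of probability $c/n$ is likely to be missing from the record. An honest interval built on weights $w$ must allow for it, at a price of order $\|w\|_1/n$. Up to logarithms, this same price covers the error made in learning the covariance matrix in any dimension, and also the nonlinearity of the model.

Several tools are borrowed. The duality between optimal weights and a modulus of continuity is due to Donoho [10], see also [1]. The obstruction from unseen events goes back to Bahadur and Savage [2]. The stabilizing effect of an $\ell_1$ constraint on minimum variance weights is known in portfolio theory [13], and the covariance inequality we need is of the type proved in [21, 23]. Exceedance frequencies at geometric thresholds are used for the tail index in [5].

Section 2 constructs the intervals and Section 3 states the general results. Explicit rates are computed in Section 4, and Section 5 comments on rainfall records. All proofs are in Section 6.

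## 2 Network estimators

Let $(E,d)$ be a metric space and let $F(\cdot,x)$ be the distribution function of the quantity of interest at $x\in E$. We use the thresholds $y_l=e^l$. Any other geometric sequence reduces to this one by a change of units and a power transformation. Put $p_0(x)=1$ and, for $l\ge1$,

$$p_l(x)=1-F(y_l,x),\qquad h_l(x)=\log\big(p_{l-1}(x)/p_l(x)\big).$$

If $F(\cdot,x)$ is heavy-tailed with index $\gamma(x)$, then $h_l(x)\to\xi(x):=1/\gamma(x)$ as $l\to\infty$.

Prior knowledge on the margins is described by a convex set $\mathcal H$ of arrays $h=(h_l(x))$. Their entries lie in a fixed interval $[h_-,h_+]\subset(0,\infty)$ and converge as $l\to\infty$. We write $\mathcal D=\{(h-h')/2:\ h,h'\in\mathcal H\}$. The target is $\theta(h)$, where $\theta$ is a linear functional bounded on $\mathcal H$. The main examples, for a point $t\in E$ which need not be gauged, are

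$$\theta_K(h)=\frac{h_1(t)+\dots+h_K(t)}{K}\quad\text{and}\quad\theta_\infty(h)=\frac1{\gamma(t)}.\tag{1}$$

The return period of the level $y_K$ at $t$ is $\exp(K\theta_K(h))$.

Gauges are located at distinct points $x_1,\dots,x_N$, and we observe $Y_i=(Y_i(x_1),\dots,Y_i(x_N))$ for $i=1,\dots,2n$, with $n\geq3$. Fix $\alpha\in(0,1/4]$ and set

$$L=\lceil 2\log n/h_-\rceil,\quad D=NL,\quad b=\log(4Dn^2/\alpha),\quad \Lambda=bL,\quad z_\alpha=\sqrt{2\log(8/\alpha)}.$$

Vectors of $\mathbb R^D$ are indexed by the pairs $(j,l)$ with $j\le N$ and $l\le L$. Products, logarithms and square roots of vectors are taken coordinatewise. Let $X_i$ be the vector of indicators $\mathbb I\{Y_i(x_j)>y_l\}$, and let $p=(p_l(x_j))$ be its mean. For an array $\delta$, let $S\delta$ be the vector with coordinates $\delta_1(x_j)+\dots+\delta_l(x_j)$, so that $Sh=-\log p$.

For $q,w\in\mathbb R^D$, denote by $\mathcal M_q(w)\pm\mathcal B_q(w)$ the supremum and infimum of $\theta(h)-\langle w,q\,Sh\rangle$ over $h\in\mathcal H$. Thus

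$$\mathcal B_q(w)=\sup_{\delta\in\mathcal D}\{\theta(\delta)-\langle w,q\,S\delta\rangle\}$$

is a worst-case bias.

Let $\tilde p$ be the mean of $X_1,\dots,X_n$, and let $\tilde\sigma^2(w)$ be the unbiased sample variance of $\langle w,X_1\rangle,\dots,\langle w,X_n\rangle$. Define $\hat p$ and $\hat\sigma^2(w)$ in the same way from $X_{n+1},\dots,X_{2n}$. Let $I$ be the set of coordinates where $\tilde p\ge4b/n$, and let $\mathbb R^I$ be the space of vectors vanishing outside $I$. The weights are learnt on the first half of the record by the convex program

$$\hat w\in\arg\min_{w\in\mathbb R^I}\Big\{\mathcal B_{\tilde p}(w)+\frac{\tilde\sigma(w)}{\sqrt n}+\frac{\Lambda\|w\|_1}{n}\Big\}.\tag{2}$$

The confidence interval is $\hat J=[\hat\theta-\hat r,\hat\theta+\hat r]$, where

$$\hat\theta=\mathcal M_{\tilde p}(\hat w)+\langle\hat w,\ \tilde p-\hat p-\tilde p\log\tilde p\rangle,\qquad
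\hat r=\mathcal B_{\tilde p}(\hat w)+z_\alpha\frac{\hat\sigma(\hat w)}{\sqrt n}+\frac{8b\|\hat w\|_1}{n}.\tag{3}$$

The vector in (3) is the linearization of $-\tilde p\log\hat p$ around $\tilde p$. Weights $\pm1/(m\tilde p)$ on the $m$ gauges closest to $t$, at two consecutive thresholds, would give a nearest neighbor estimator of $1/\gamma(t)$. Program (2) thus chooses the neighbors, the thresholds and the weights at once.

## 3 Finite-sample results

Three conditions are used.

**(A.1)** For every $x\in E$, the function $1-F(\cdot,x)$ is regularly varying with index $-1/\gamma(x)$.

**(A.2)** The array $h$ associated with $F$ belongs to $\mathcal H$.

**(A.3)** The vectors $Y_1,\dots,Y_{2n}$ are independent and identically distributed, and $Y_1(x_j)$ has distribution function $F(\cdot,x_j)$.

A *configuration* $P$ consists of the family $F$ and the joint law of $Y_1$, which is also denoted by $P$. Let $\mathcal P$ be the set of configurations satisfying these conditions. The copula of $Y_1$ is unrestricted. An interval $J$ is *honest* on a set of configurations if it contains $\theta(h)$ with probability at least $1-\alpha$ under each of them. Its length is written $|J|$.

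Let $\sigma_P^2(w)$ be the variance of $\langle w,X_1\rangle$ under $P$. The precision of the network is measured by

$$\Omega(P,\lambda)=\min_{w\in\mathbb R^D}\Big\{\mathcal B_p(w)+\frac{\sigma_P(w)}{\sqrt n}+\frac{\lambda\|w\|_1}{n}\Big\},\qquad\lambda>0.\tag{4}$$

The three terms are the bias, the standard deviation and the price of unseen storms.

Optimality is judged on a small neighborhood $\mathcal V(P)$ of $P$. It consists of the configurations $P'$ with the same family $F$ for which $Y\sim P$ and $Y'\sim P'$ can be coupled so that

$$\max_{j\le N}\ \mathbb P\big(Y(x_j)\ne Y'(x_j)\big)\le1/n.$$

Passing from $P$ to $P'$ alters on average at most two readings in the whole record of each gauge.

**Theorem 1.** *The interval $\hat J$ is honest on $\mathcal P$. There is a constant $C$, depending only on $h_-$ and $h_+$, such that for all $n\ge3$, $N\ge1$ and $P\in\mathcal P$,*

$$\sup_{P'\in\mathcal V(P)}\mathbb E_{P'}|\hat J|\le C z_\alpha\,\Omega(P,\Lambda).$$

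The converse applies to all intervals, including those which use the exact readings or are designed for the given $P$.

**Theorem 2.** *Let $n\ge128$, $N\geq1$ and $P\in\mathcal P$. Suppose that $h+\eta\mathcal D\subset\mathcal H$ for some $\eta\in(0,1]$. Then every interval $J$ honest on $\mathcal P$ satisfies*

$$\sup_{P'\in\mathcal V(P)}\mathbb E_{P'}|J|\ge c\,\eta\,\Omega(P,1/L),$$

*where $c>0$ depends only on $h_-$ and $h_+$.*

The condition on $\eta$ keeps the margins away from the boundary of the model. It does not involve the dependence.

The two bounds differ only in the coefficient of $\|w\|_1$. In all cases $\Omega(P,\Lambda)\le\Lambda L\,\Omega(P,1/L)$, and $\Lambda L=O(\log^2n\,\log(Nn))$. The gap is a constant factor as soon as a minimizer $w$ for $\lambda=1/L$ satisfies $\Lambda\|w\|_1/n\le\mathcal B_p(w)+\sigma_P(w)/\sqrt n$.

Note that $\sigma_P$ is determined by the probabilities $P(Y(x_j)>y_l,\ Y(x_{j'})>y_{l'})$. Dependence of higher order can therefore change the local minimax length by logarithmic factors only.

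## 4 The value of a network in a Hölder model

In this section, $\mathcal H$ is the set of arrays with values in $[h_-,h_+]$ such that

$$|h_l(x)-\xi(x)|\le Ae^{-\kappa(l-1)},\qquad|h_l(x)-h_l(x')|\le B\,d(x,x')^s,\tag{5}$$

where $A,\kappa>0$, $B\ge0$ and $0<s\le1$. The first inequality is a second-order condition, in which $\beta:=\kappa\gamma(t)$ plays the role of $-\rho(t)$ in [14]. The case $B=0$ is a homogeneous region.

The lower bounds of this section hold at $P$ itself, and they require honesty only on a smaller model $\mathcal P_0\subset\mathcal P$. This model consists of the configurations, with arbitrary copula, whose margins have a normalized representation

$$1-F(e^z,x)=\exp\Big(-\int_0^zg(v,x)\,dv\Big),\qquad z\ge0,$$

where

$$h_-\le g\le h_+,\qquad|g(z,x)-\xi(x)|\le Ae^{-\kappa z},\qquad|g(z,x)-g(z,x')|\le B\,d(x,x')^s.\tag{6}$$

We call $P\in\mathcal P_0$ *interior* if (6) holds with $(2h_-,h_+/2,A/2,B/2)$ in place of $(h_-,h_+,A,B)$. Theorem 2 then applies with $\eta=2h_-/h_+$. Let $\mathcal L(P)$ be the infimum of $\mathbb E_P|J|$ over all intervals honest on $\mathcal P_0$.

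Throughout the section, the target is $\theta_K$ with $\gamma(t)\log n\le K\le\infty$. This covers the tail index and the return periods at least of the order of the record length. The positive constants $c$, $C$ and $n_0$ depend only on $\alpha,h_-,h_+,A,\kappa$, and we suppose $n\ge n_0$. Finally, put

$$u_n=n^{-\beta/(1+\beta)},\qquad\bar u_n=(\Lambda/n)^{\beta/(1+\beta)},\qquad U(u)=\{x\in E:\ B\,d(x,t)^s<u\}.$$

### 4.1 The limit of the station-year method

**Theorem 3.** *For every $N$, every position of the gauges and every interior configuration $P$,*

$$\mathcal L(P)\ge c\,n^{-\beta/(1+\beta)}.$$

With $N$ identical gauges known to be independent, the optimal rate is $(Nn)^{-\beta/(1+2\beta)}$, see [15]. It equals the bound of Theorem 3 when $N=n^{\beta/(1+\beta)}$. An interval of smaller order must rest on an assumption about the dependence, however independent the data may look.

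### 4.2 Nearest neighbor weights

Let $u\in[u_n,1]$ and $l(u)=\lfloor\kappa^{-1}\log(1/u)\rfloor+1$. Let $a\in\mathbb R^N$ have sum one and be supported by the gauges in $U(u)$. Denote by $V(a,u)$ the largest variance of

$$\sum_{j=1}^Na_j\,\mathbb I\{Y(x_j)>y_k\}/p_k(x_j)$$

over the positive integers $k\in\{l(u)-1,l(u)\}$.

**Proposition 1.** *For every $P\in\mathcal P$ and all such $u$ and $a$,*

$$\mathbb E_P|\hat J|\le C\Big\{\|a\|_1u+\sqrt{V(a,u)/n}+\frac{\Lambda\|a\|_1}{nu^{1/\beta}}\Big\}.$$

If $t$ is gauged, putting all the weight on that gauge gives $\mathbb E_P|\hat J|\le C(n^{-\beta/(1+2\beta)}+\bar u_n)$ under any dependence. Next, let $m(u)$ be the number of gauges in $U(u)$ and

$$u_*=\min\big\{1,\ \inf\{u>0:\ n\,m(u)\,u^{2+1/\beta}\ge1\}\big\}.$$

**Corollary 1.** *If $P$ is interior and the gauges are independent under $P$, then*

$$c(u_*+u_n)\le\mathcal L(P)\le\mathbb E_P|\hat J|\le C(u_*+\bar u_n).$$

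The exponent of Theorem 3 is therefore sharp. On a regular grid of $[0,1]^q$ containing $t$, with $B>0$ fixed, $u_*$ is of order

$$\min\big\{n^{-\beta/(1+2\beta)},\ (Nn)^{-1/(2+1/\beta+q/s)}\big\}.$$

Three regimes appear as $N$ increases. A sparse network is no better than one gauge. A denser one is as useful as if its independence were known. A very dense one reaches the limit $u_n$.

### 4.3 Common storms

Let $B=0$ and let $N$ be even. Take independent variables $W_0,\dots,W_N$ with a common distribution $F$. Independently for each gauge, set $Y(x_j)=W_0$ with probability $r_j$, and $Y(x_j)=W_j$ otherwise. Two distinct gauges then have tail dependence coefficient $r_jr_{j'}$.

**Corollary 2.** *Suppose that this configuration is interior.*

*(i) If $r_j=1/2$ for all $j$, then*

$$c\,n^{-\beta/(1+2\beta)}\le\mathcal L(P)\le\mathbb E_P|\hat J|\le C\big(n^{-\beta/(1+2\beta)}+\bar u_n\big).$$

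*(ii) If $r_j=1/3$ for half of the gauges and $r_j=2/3$ for the others, then*

$$c\big((Nn)^{-\beta/(1+2\beta)}+u_n\big)\le\mathcal L(P)\le\mathbb E_P|\hat J|\le C\big((Nn)^{-\beta/(1+2\beta)}+\bar u_n\big).$$

These two networks have the same margins and, for large $N$, nearly the same average tail dependence. The first is worth one gauge. The second is worth as much as a network of independent gauges, because negative weights cancel the common storm. With nonnegative weights, $V(a,u)$ keeps the order it has for a single gauge. An effective number of sites based on average dependence can thus be wrong by a power of $n$.

### 4.4 Discussion

Theorem 2 has three restrictions. It leaves a logarithmic gap, it takes a supremum over $\mathcal V(P)$, and it concerns a model whose quantitative constraints bear on the thresholds $y_l$ only. Theorem 3 and Corollaries 1 and 2 are free of the last two. We do not claim that $\hat J$ is optimal on the smaller model $\mathcal P_0$ for every copula.

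The set $\mathcal H$ has to be specified. For point estimation, this can be relaxed by Lepski's method [19]. Given nested models $\mathcal H^1\subset\dots\subset\mathcal H^M$, compute their intervals $\hat J^1,\dots,\hat J^M$ at level $1-\alpha/M$. Choose a point of $\hat J^k\cap\dots\cap\hat J^M$, for the smallest $k$ making this set nonempty. If $h\in\mathcal H^{k_0}$, then with probability at least $1-\alpha$ all intervals of index at least $k_0$ contain $\theta(h)$. On this event $k\le k_0$, and the error is at most $|\hat J^{k_0}|$.

## 5 Remarks on rainfall data

Hourly rainfalls are serially dependent and seasonal. Suppose that the record splits into $2n$ independent and identically distributed blocks, and let $X_i$ collect the proportions of hours in block $i$ during which each gauge exceeds each threshold. The proofs of honesty and of the bound $\mathbb E_P|\hat J|\le Cz_\alpha\Omega(P,\Lambda)$ only use that the $X_i$ are independent and identically distributed in $[0,1]^D$ with mean $\exp(-Sh)$. Both statements therefore hold for the time-averaged margins, whatever happens within a block.

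An empirical finding of [14] is that the tail index is larger in the plains than in the mountains. The contrast $\xi(t)-\xi(t')$ is linear in $h$. Theorem 1 thus provides a test of such a difference which remains valid when the two places share their storms. No data analysis is attempted here, and the constants in (3) have not been optimized.

## 6 Proofs

Paragraph 6.1 states six lemmas. The main results are deduced from them in paragraph 6.2, and the lemmas are established in paragraph 6.3. Total variation distance is denoted by $\mathrm{TV}$. The constants $c$ and $C$ may change from line to line.

### 6.1 Preliminary results

The first lemma collects two known inequalities.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent copies of $Z\in[0,1]$, with sample mean $\bar Z$ and unbiased sample variance $V_n$.*

*(i) For $v>0$, $\ \mathbb P\big(|\sqrt{\bar Z}-\sqrt{\mathbb EZ}|>\sqrt{v/n}\big)\le2e^{-v}$.*

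*(ii) With probability at least $1-\alpha/2$, $\ |\bar Z-\mathbb EZ|\le z_\alpha\sqrt{V_n/n}+5\log(8/\alpha)/n$.*

The next one compares true and empirical second moments. What matters is that its remainder is of order $1/n$ up to logarithms.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be independent copies of $Z\in[-1,1]^D$, with $n\ge3$. With probability at least $1-n^{-2}$, the following holds for all $w$, where $(\mu,\nu)$ are the true and empirical laws of $Z$ in either order and $C$ is absolute:*

$$\int\langle w,z\rangle^2d\mu\le C\int\langle w,z\rangle^2d\nu+C\|w\|_1^2\,\frac{\log(2D)\log^2n}{n}.$$

The third is the duality of [10] in the form needed here.

**Lemma 3.** *For any set of coordinates $I$, any norm $\|\cdot\|$ on $\mathbb R^I$ and any $q\in\mathbb R^D$,*

$$\min_{w\in\mathbb R^I}\{\mathcal B_q(w)+\|w\|\}=\sup\big\{\theta(\delta):\ \delta\in\mathcal D,\ |\langle w,q\,S\delta\rangle|\le\|w\|\text{ for all }w\in\mathbb R^I\big\}.$$

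The fourth corrects $N$ margins simultaneously, at a cost which does not depend on $N$.

**Lemma 4.** *Let $P$ and $P_1$ be laws on $\mathbb R^N$ with margins $\mu_j$ and $\nu_j$, and suppose $1/2\le dP_1/dP\le3/2$. Let $\mu_j'$ be laws with $\mathrm{TV}(\nu_j,\mu'_j)\le\zeta$ for all $j$, where $0<\zeta\le1/4$. There exist laws $P'$ and $Q$, with margins $\mu_j$ and $\mu_j'$ respectively, such that*

$$\mathrm{TV}(P'^{\otimes2n},Q^{\otimes2n})\le\mathrm{TV}(P^{\otimes2n},P_1^{\otimes2n})+8n\zeta.$$

*Moreover, $P$ and $P'$ can be coupled so that each coordinate differs with probability at most $6\zeta$.*

The fifth makes the tail heavier while removing almost no mass.

**Lemma 5.** *In the setting of Section 4, let $F$ be the family of margins of an interior configuration, and let $u\in[u_n,1]$. For every $\epsilon>0$ below a small constant, there is a family $F'$ satisfying (6) and equal to $F$ outside $U(u)$, such that $\theta_K(h)-\theta_K(h')\ge c\epsilon u$ and, for all $x$,*

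$$\frac{dF'(\cdot,x)}{dF(\cdot,x)}\ge1-\epsilon u^{1+1/\beta},\qquad\chi^2\big(F'(\cdot,x),F(\cdot,x)\big)\le C\epsilon^2u^{2+1/\beta}.$$

The last is the usual two-point argument.

**Lemma 6.** *Let $J$ be honest on $\{P,Q\}$, where $P$ and $Q$ have arrays $h$ and $h'$. If $\mathrm{TV}(P^{\otimes2n},Q^{\otimes2n})\le1/4$, then $\mathbb E_P|J|\ge|\theta(h)-\theta(h')|/4$.*

We shall also use the standard bound

$$\mathrm{TV}\Big(\bigotimes_i\mu_i,\bigotimes_i\nu_i\Big)\le\frac12\Big\{\exp\Big(\sum_i\chi^2(\nu_i,\mu_i)\Big)-1\Big\}^{1/2}.\tag{7}$$

### 6.2 Proofs of main results

**Proof of Theorem 1** − Let $\mathcal A_1$ be the event that $|\sqrt{\tilde p}-\sqrt p|\le\sqrt{b/n}$ in every coordinate. By Lemma 1(i), its complement has probability at most $\alpha/(2n^2)$. On $\mathcal A_1$,

$$\tfrac12\le\sqrt{p/\tilde p}\le\tfrac32\ \text{ on }I,\qquad p\le9b/n\ \text{ outside }I.\tag{8}$$

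*Coverage.* Put $\Delta=p-\tilde p-\tilde p\log(p/\tilde p)$ on $I$. For $x\ge1/2$ we have $0\le x^2-1-2\log x\le3(x-1)^2$. Taking $x=\sqrt{p/\tilde p}$ gives $0\le\Delta\le3b/n$ on $\mathcal A_1$. Since $Sh=-\log p$,

$$\hat\theta-\theta(h)=\big\{\mathcal M_{\tilde p}(\hat w)-\theta(h)+\langle\hat w,\tilde p\,Sh\rangle\big\}-\langle\hat w,\Delta\rangle+\langle\hat w,p-\hat p\rangle.$$

In absolute value, the first term is at most $\mathcal B_{\tilde p}(\hat w)$ and the second is at most $3b\|\hat w\|_1/n$.

Given the first half of the record, the variables $\langle\hat w,X_i\rangle$, $i>n$, are independent and identically distributed in an interval of length $\|\hat w\|_1$. By Lemma 1(ii) and $\log(8/\alpha)\le b$, the third term is bounded by $z_\alpha\hat\sigma(\hat w)/\sqrt n+5b\|\hat w\|_1/n$ with probability at least $1-\alpha/2$. Hence $\hat J$ is honest.

*Learning the covariance.* Introduce the norms

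$$\|w\|_P=\frac{\sigma_P(w)}{\sqrt n}+\frac{\Lambda\|w\|_1}n,\qquad\|w\|_\sim=\frac{\tilde\sigma(w)}{\sqrt n}+\frac{\Lambda\|w\|_1}n.$$

By Jensen's inequality,

$$\mathbb E(\hat r\mid X_1,\dots,X_n)\le8z_\alpha\{\mathcal B_{\tilde p}(\hat w)+\|\hat w\|_P\}.\tag{9}$$

Let $\mathcal A_2$ be the event of Lemma 2 for $Z_i=X_i-p$, $i\le n$. The true second moment of $\langle w,Z\rangle$ is $\sigma_P^2(w)$, and the empirical one is

$$(1-1/n)\,\tilde\sigma^2(w)+\langle w,\tilde p-p\rangle^2.$$

On $\mathcal A_1$, the last term is at most $4b\|w\|_1^2/n$. Also $\sqrt{\log(2D)}\,\log n\le C\Lambda$. On $\mathcal A_1\cap\mathcal A_2$, the two norms are therefore within a factor $C$ of each other. By (2),

$$\mathcal B_{\tilde p}(\hat w)+\|\hat w\|_P\le C\min_{w\in\mathbb R^I}\{\mathcal B_{\tilde p}(w)+\|w\|_P\}.\tag{10}$$

*Removing the preliminary estimate.* We show that, on $\mathcal A_1$, the minimum in (10) is at most $C\Omega(P,\Lambda)$. By Lemma 3, it suffices to bound $\theta(\delta)$ for every $\delta\in\mathcal D$ such that

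$$|\langle w,\tilde p\,S\delta\rangle|\le\|w\|_P\quad\text{for all }w\in\mathbb R^I.\tag{11}$$

Taking coordinate vectors in (11) gives $\tilde p\,|S\delta|\le\sqrt{p/n}+\Lambda/n$ on $I$. By (8), we also have $|p/\tilde p-1|\le\frac52\sqrt{b/(n\tilde p)}\le\frac54$ on $I$. Consequently,

$$|(p-\tilde p)\,S\delta|\le\frac{15\sqrt b+5\Lambda}{4n}\le\frac{5\Lambda}n\ \text{ on }I,\qquad p\,|S\delta|\le\frac{9h_+\Lambda}n\ \text{ outside }I,$$

where the second bound uses $|S\delta|\le Lh_+$.

Now take any $w\in\mathbb R^D$, and let $w_I$ be its restriction to $I$. By (8), $\sigma_P(w_I)\le\sigma_P(w)+3\sqrt{b/n}\,\|w\|_1$. Together with (11), these bounds give

$$|\langle w,p\,S\delta\rangle|\le\|w_I\|_P+C\Lambda\|w\|_1/n\le C\|w\|_P.$$

Thus $\theta(\delta)\le\mathcal B_p(w)+C\|w\|_P$. Minimizing over $w$ yields $\theta(\delta)\le C\Omega(P,\Lambda)$.

*The exceptional event.* Let $\Theta=\sup_{\mathcal D}\theta$. Comparison with $w=0$ in (2) shows that $\mathcal B_{\tilde p}(\hat w)\le\Theta$ and $\|\hat w\|_1\le n\Theta/\Lambda$ always hold. The right-hand side of (9) is thus at most $Cz_\alpha\sqrt n\,\Theta$. The complement of $\mathcal A_1\cap\mathcal A_2$ contributes at most $Cz_\alpha\Theta n^{-3/2}$ to $\mathbb E\hat r$.

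On the other hand, $\mathcal B_p(w)\ge\max\{0,\Theta-Lh_+\|w\|_1\}$ and $\Lambda\ge L$, so that $\Omega(P,\Lambda)\ge c\Theta/n$. We conclude that $\mathbb E_P|\hat J|\le Cz_\alpha\Omega(P,\Lambda)$.

Finally, let $P'\in\mathcal V(P)$. The coupling and Minkowski's inequality give $\sigma_{P'}(w)\le\sigma_P(w)+\|w\|_1/\sqrt n$. Hence $\Omega(P',\Lambda)\le2\Omega(P,\Lambda)$, and it remains to apply the previous bound to $P'$. ∎

**Proof of Theorem 2** − We may suppose that $\Omega:=\Omega(P,1/L)$ is positive. Let $\Sigma$ be the covariance matrix of $X=X_1$. The dual unit ball of the norm $\sigma_P(w)/\sqrt n+\|w\|_1/(nL)$ is the sum of an ellipsoid and a cube. By Lemma 3, there is $\delta\in\mathcal D$ with $\theta(\delta)\ge\Omega/2$ and

$$p\,S\delta=f+v,\qquad f=\Sigma^{1/2}f_0/\sqrt n,\quad\|f_0\|_2\le1,\quad\|v\|_\infty\le1/(nL).$$

Set $\phi_0=\langle\Sigma^{-1/2}f_0,X-p\rangle/\sqrt n$, using the pseudo-inverse. Then $\mathbb E\phi_0=0$, $\mathbb E\phi_0^2\le1/n$ and $\mathbb E(\phi_0X)=f$.

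Let $\epsilon=c_0\eta$, where $c_0\le1/4$ is a small constant. The array $h'=h-\epsilon\delta$ belongs to $\mathcal H$, and its exceedance probabilities are $p'=p\exp(\epsilon S\delta)$.

*A first approximation of the alternative.* Put $\bar\phi=\phi_0\mathbb I\{|\phi_0|\le1\}$, $\phi=\epsilon(\bar\phi-\mathbb E\bar\phi)$ and $dP_1=(1+\phi)\,dP$. Then

$$|\phi|\le1/2,\qquad\mathbb E\phi^2\le\epsilon^2/n,\qquad\mathbb E|\phi-\epsilon\phi_0|\le2\epsilon/n.\tag{12}$$

Fix a gauge $j$ and omit it from the notation. Let $\tau=1/128$, and let $k$ be the first index with $p_k\le\tau/n$. Since $p_L\le n^{-2}$, we have $k\le L$. Moreover, $p_l\ge e^{-h_+}\tau/n$ for all $l\le k$. Partition the real line into

$$\Gamma_0=(-\infty,y_1],\qquad\Gamma_l=(y_l,y_{l+1}]\ \ (1\le l<k),\qquad\Gamma_k=(y_k,\infty).$$

Let $s_r^2=\mathbb E(\phi_0^2\,\mathbb I\{Y(x_j)\in\Gamma_r\})$. For $1\le l\le k$, the Cauchy–Schwarz inequality on each cell gives

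$$|f_l|/\sqrt{p_l}\le\sum_{r=l}^ks_r\,e^{-h_-(r-l)/2}.$$

By Young's convolution inequality, $\sum_{l\le k}f_l^2/p_l\le C\sum_rs_r^2\le C/n$. The lower bound on $p_l$ also gives $\sum_{l\le k}v_l^2/p_l\le C/n$. It follows that

$$\sum_{l\le k}p_l\,(S\delta)_l^2\le C/n,\qquad\text{and hence}\qquad\max_{l\le k}|(S\delta)_l|\le C.$$

A second-order expansion of the exponential now yields

$$\sum_{l\le k}|p'_l-p_l-\epsilon f_l|\le\sum_{l\le k}\big\{\epsilon|v_l|+C\epsilon^2p_l\,(S\delta)_l^2\big\}\le C\epsilon/n.\tag{13}$$

*The margins of the alternative.* Let $\nu_j$ be the $j$th margin of $P_1$. Define a law $\mu'_j$ whose exceedance probabilities at all the thresholds are those prescribed by $h'$, as follows. On each of $\Gamma_0,\dots,\Gamma_{k-1}$, it is proportional to $\nu_j$. Beyond $y_k$, its log-survival function is linear in $\log y$ between consecutive thresholds. Since $h'_l(x_j)$ converges, the tail of $\mu_j'$ is regularly varying. At ungauged points, use this interpolation on the whole of $[1,\infty)$.

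The $j$th margin of the signed measure $(1+\epsilon\phi_0)P$ has total mass one and gives mass $p_l+\epsilon f_l$ to $(y_l,\infty)$. By (12) and (13), for $c_0$ small enough,

$$\mathrm{TV}(\nu_j,\mu'_j)\le\sum_{l<k}|\nu_j(\Gamma_l)-\mu_j'(\Gamma_l)|+\nu_j(\Gamma_k)\le\frac{C\epsilon}n+\frac{3\tau}{2n}\le\frac{2\tau}n.$$

*Conclusion.* Apply Lemma 4 with $\zeta=2\tau/n$. It provides $P'\in\mathcal V(P)$ and a configuration $Q\in\mathcal P$ with array $h'$. By (7) and (12), for $c_0$ small enough,

$$\mathrm{TV}(P'^{\otimes2n},Q^{\otimes2n})\le\tfrac12\big(e^{2\epsilon^2}-1\big)^{1/2}+\tfrac18\le\tfrac14.$$

Lemma 6 gives $\mathbb E_{P'}|J|\ge\epsilon\Omega/8$. ∎

**Proof of Theorem 3** − Apply Lemma 5 with $u=u_n$ and a fixed small $\epsilon\le1/8$. Since $u_n^{1+1/\beta}=1/n$, each

$$\frac n\epsilon\Big\{F'(\cdot,x_j)-\Big(1-\frac\epsilon n\Big)F(\cdot,x_j)\Big\}$$

is a distribution function. Let $R$ be any law with these margins, and set $Q=(1-\epsilon/n)P+(\epsilon/n)R$. The margins of $Q$ are the $F'(\cdot,x_j)$, so $Q\in\mathcal P_0$. Moreover, $\mathrm{TV}(P^{\otimes2n},Q^{\otimes2n})\le2\epsilon\le1/4$. Lemma 6 gives the result. ∎

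**Proof of Proposition 1** − Put $z_0=\kappa^{-1}\log(1/u)$ and $l=l(u)$. Since $u_n\le u\le1$,

$$z_0\le\frac{\gamma(t)\log n}{1+\beta},\qquad uz_0\le\frac1\kappa,\qquad e^{-\xi(t)z_0}=u^{1/\beta}.\tag{14}$$

In particular $l\le\min(K,L)$. For $x\in U(u)$ and $k\le l$, condition (5) gives

$$|\log p_k(x)+k\xi(t)|\le ku+A/(1-e^{-\kappa})\le C.$$

Therefore

$$cu^{1/\beta}\le p_k(x)\le Cu^{1/\beta}\qquad\text{for }x\in U(u),\ k\in\{l-1,l\}.\tag{15}$$

Let $\delta\in\mathcal D$ satisfy $|\langle w,p\,S\delta\rangle|\le\|w\|_P$ for all $w$. Note that $\delta$ satisfies the inequalities (5), with its own limit in place of $\xi$. For $k\in\{l-1,l\}$, take $w$ with coordinates $a_j/p_k(x_j)$ at threshold $k$ and zero elsewhere. This gives

$$\Big|\sum_ja_j(S\delta)_{j,k}\Big|\le\varrho:=\sqrt{V(a,u)/n}+\frac{C\Lambda\|a\|_1}{nu^{1/\beta}},$$

where the left-hand side is zero if $k=0$. The Hölder condition then yields

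$$|\delta_l(t)|\le2\varrho+\|a\|_1u,\qquad|\delta_1(t)+\dots+\delta_l(t)|\le\varrho+l\|a\|_1u.$$

Also, $|\delta_k(t)-\delta_l(t)|\le2Ae^{-\kappa(l-1)}\le Cu$ for all $k\ge l$. Hence $|\theta_K(\delta)|\le C(\varrho+\|a\|_1u)$ for $l\le K\le\infty$. Lemma 3 and Theorem 1 complete the proof. ∎

**Proof of Corollary 1** − Let $u=2u_*+\bar u_n$. If $u>1$, the upper bound follows from Theorem 1 and $\Omega(P,\Lambda)\le h_+$. Otherwise $n\,m(u)u^{2+1/\beta}\ge1$. By (15), equal weights on the gauges of $U(u)$ give $V(a,u)\le C/(m(u)u^{1/\beta})$. Each term in Proposition 1 is then at most $Cu$.

For the lower bound, Theorem 3 allows us to suppose $u_*/2\ge u_n$. Apply Lemma 5 with $u=u_*/2$, and let $Q$ have independent coordinates with margins $F'$. The sum of the $\chi^2$ divergences over all readings is at most $C\epsilon^2n\,m(u)u^{2+1/\beta}\le C\epsilon^2$. For a fixed small $\epsilon$, the result follows from (7) and Lemma 6. ∎

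**Proof of Corollary 2** − The indicators of two distinct gauges at threshold $y_k$ have covariance $r_jr_{j'}p_k(1-p_k)$. By (15),

$$V(a,u)\le Cu^{-1/\beta}\Big\{\Big(\sum_ja_jr_j\Big)^2+\sum_ja_j^2\Big\}.$$

In case (i), put all the weight on one gauge. In case (ii), take $a_j=4/N$ where $r_j=1/3$ and $a_j=-2/N$ elsewhere. Then $\sum a_j=1$, $\sum a_jr_j=0$, $\sum a_j^2=10/N$ and $\|a\|_1=3$. Proposition 1, with $u$ equal to the announced upper rate, gives the upper bounds. The case $u>1$ is trivial as before.

For the lower bound in (i), apply Lemma 5 with $u=n^{-\beta/(1+2\beta)}$. Since $B=0$, the distribution $F'$ does not depend on $x$. Replace the law of $W_0$ alone by $2F'-F$, which is a probability distribution because $dF'/dF\ge1/2$. All margins become $F'$, and $\chi^2(2F'-F,F)\le C\epsilon^2/n$.

In (ii), Theorem 3 allows us to suppose that $u=(Nn)^{-\beta/(1+2\beta)}$ is at least $u_n$. Give the corresponding law $F'$ to all of $W_0,\dots,W_N$.

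In both cases, the $\chi^2$ divergences of the latent variables sum to at most $C\epsilon^2$ over the record. Total variation cannot increase when passing from the latent variables to the observations, so (7) and Lemma 6 apply. ∎

### 6.3 Proofs of auxiliary results

**Proof of Lemma 1** − By [16, Theorem 1], the probability that $\bar Z$ deviates from its mean beyond a value $q$ is at most $\exp(-n\,\mathrm{kl}(q,\mathbb EZ))$, where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Since $\mathrm{kl}(q,q')\ge(\sqrt q-\sqrt{q'})^2$, part (i) follows.

By [20, Theorem 4], with probability at least $1-\alpha'$,

$$\mathbb EZ-\bar Z\le\sqrt{\frac{2V_n\log(2/\alpha')}n}+\frac{7\log(2/\alpha')}{3(n-1)}.$$

Applying this to $Z$ and $1-Z$ with $\alpha'=\alpha/4$ gives (ii). ∎

**Proof of Lemma 2** − We use Maurey's sampling argument, as in [22]. Suppose $\|w\|_1=1$ and write $f=\langle w,\cdot\rangle$, so that $|f|\le1$. For $1\le k\le k_n=\lceil\log_2n\rceil$, put

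$$\epsilon_k=2^{-k},\qquad M_k=\lceil32\epsilon_k^{-2}\log(2n)\rceil,\qquad b_k=M_k\log(2D)+\log(2k_nn^2).$$

Let $\mathcal G_k$ be the set of averages of $M_k$ signed coordinate functions. It has at most $(2D)^{M_k}$ elements. By Lemma 1(i) and a union bound, with probability at least $1-n^{-2}$,

$$\mu(|g|>3\epsilon_k/4)\le2\nu(|g|>3\epsilon_k/4)+2b_k/n\tag{16}$$

for all $k$, all $g\in\mathcal G_k$ and both orders of $(\mu,\nu)$. This event does not depend on $w$.

Draw $M_k$ coordinates independently with probabilities $|w|$, give them the signs of $w$, and let $g$ be their average. By Hoeffding's inequality, for each fixed $z$, the probability that $|g(z)-f(z)|>\epsilon_k/4$ is at most $1/n$. Averaging (16) over $g$ gives

$$\mu(|f|>\epsilon_k)\le2\nu(|f|>\epsilon_k/2)+(2b_k+3)/n.$$

Multiply by $4\epsilon_k^2$ and sum over $k$. The result follows from the pointwise bounds

$$f^2\le n^{-2}+\sum_k4\epsilon_k^2\,\mathbb I\{|f|>\epsilon_k\},\qquad\sum_k\epsilon_k^2\,\mathbb I\{|f|>\epsilon_k/2\}\le\tfrac{16}3f^2,$$

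and from $\sum_k\epsilon_k^2b_k\le C\log(2D)\log^2n$. ∎

**Proof of Lemma 3** − The minimum is attained, since the objective is continuous and at least $\|w\|$. The set $\mathcal C=\{(\theta(\delta),(q\,S\delta)_I):\delta\in\mathcal D\}$ is finite-dimensional, bounded and convex, and it contains the origin. Denote the dual norm by $\|\cdot\|_*$. The minimax theorem on the compact convex set $\bar{\mathcal C}$ gives

$$\inf_w\ \max_{(a,v)\in\bar{\mathcal C}}\{a-\langle w,v\rangle+\|w\|\}=\max\{a:\ (a,v)\in\bar{\mathcal C},\ \|v\|_*\le1\}.$$

Suppose that $(a_k,v_k)\in\mathcal C$ converges to a point $(a,v)$ with $\|v\|_*\le1$. Then $(a_k,v_k)/\max(1,\|v_k\|_*)$ lies in $\mathcal C$, satisfies the constraint and has the same limit. The closure can therefore be dropped. ∎

**Proof of Lemma 4** − Let $\zeta_j=\mathrm{TV}(\nu_j,\mu_j')$ and

$$\pi_j=1-\frac{d(\nu_j\wedge\mu'_j)}{d\nu_j},\qquad\varrho_j=\frac{\nu_j\wedge\mu_j'}{1-\zeta_j}.$$

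Let $\mathcal K_j$ be the Markov kernel which keeps $y$ with probability $1-\pi_j(y)$ and otherwise replaces it by a draw from $\varrho_j$. Since $\mu_j/2\le\nu_j\le3\mu_j/2$, we have $\int\pi_j\,d\mu_j\le2\zeta$ and $\varrho_j\le2\mu_j$. Hence

$$\mu_j\mathcal K_j\le(1+4\zeta)\mu_j,\qquad\nu_j\mathcal K_j=\varrho_j\le(1+4\zeta)\mu'_j.$$

The measures

$$\frac{(1+4\zeta)\mu_j-\mu_j\mathcal K_j}{4\zeta}\qquad\text{and}\qquad\frac{(1+4\zeta)\mu'_j-\nu_j\mathcal K_j}{4\zeta}$$

are thus probability measures. Let $R_0$ and $R_1$ be their respective products over $j$. Let $\mathcal K$ apply the kernels $\mathcal K_j$ independently to the coordinates, and define

$$P'=\frac{P\mathcal K+4\zeta R_0}{1+4\zeta},\qquad Q=\frac{P_1\mathcal K+4\zeta R_1}{1+4\zeta}.$$

These laws have the required margins. With probability at least $1-8n\zeta$, none of $2n$ draws comes from the second component of the mixture. Since a common kernel cannot increase total variation, the stated inequality follows. In the natural coupling of $P$ and $P'$, coordinate $j$ is changed with probability at most $4\zeta+\int\pi_j\,d\mu_j\le6\zeta$. ∎

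**Proof of Lemma 5** − Let $z_0=\kappa^{-1}\log(1/u)$, which satisfies (14). Put $\pi=u^{1/\beta}/2$ and $\tau_0=\log(1/\pi)$. For $\epsilon\le1/2$, define

$$\psi(\tau)=\min\Big\{\frac12,\frac{\pi e^\tau}{1-\pi+\pi e^\tau}\Big\},\qquad\Psi(\tau)=\int_0^\tau\psi,\qquad\varphi(x)=\epsilon\big(u-B\,d(x,t)^s\big)_+.$$

Write $G(z,x)=\int_0^zg(v,x)\,dv$. Define $F'$ by replacing $G$ with $G-\varphi\Psi(G)$. This amounts to replacing $g$ with $g^\star=g\,\{1-\varphi\psi(G)\}$, whose limit is $\xi^\star=\xi(1-\varphi/2)$.

*Membership of the model.* Clearly $h_-\le g^\star\le h_+$. For $x\in U(u)$, we have $G(z_0,x)\ge\xi(t)z_0-A/\kappa-uz_0$. By (14), there is $z_1=z_0+C$ such that $G(z,x)\ge\tau_0$, and hence $\psi(G(z,x))=1/2$, for all $z\ge z_1$ and $x\in U(u)$. Since

$$g^\star-\xi^\star=(g-\xi)(1-\varphi/2)+\varphi g\,\{1/2-\psi(G)\},$$

we obtain, for $\epsilon$ small enough,

$$|g^\star-\xi^\star|\le\tfrac12Ae^{-\kappa z}+\epsilon h_+e^{-\kappa z_0}\,\mathbb I\{z\le z_1\}\le Ae^{-\kappa z}.$$

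The function $\varphi$ has Hölder constant $\epsilon B$, is bounded by $\epsilon u$, and vanishes outside $U(u)$. The function $\psi$ is 1-Lipschitz, so $\psi(G(z,\cdot))$ has Hölder constant at most $z_1B$ on $U(u)$, for every $z$. Thus $\varphi\psi(G)$ has Hölder constant at most $\epsilon B(1+uz_1)\le C\epsilon B$ on $E$. That of $g^\star$ is at most $B/2+C\epsilon B\le B$. This proves (6).

*Separation.* For $z\ge z_1$, we have $g(z,t)-g^\star(z,t)\ge\epsilon uh_-$, and this difference is nonnegative for all $z$. By (14), $z_0\le K/(1+\beta)$, so $z_1\le(1-c)K$ when $n\ge n_0$. Hence $\theta_K(h)-\theta_K(h')\ge c\epsilon u$, including for $K=\infty$.

*Likelihood ratio.* At a point where $G=\tau$,

$$dF'/dF=\{1-\varphi\psi(\tau)\}\,e^{\varphi\Psi(\tau)}.$$

Until $\psi$ reaches $1/2$, we have $e^\Psi=(1-\pi)/(1-\psi)$. Bernoulli's inequality $(1-\psi)^\varphi\le1-\varphi\psi$ then gives

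$$dF'/dF\ge(1-\pi)^\varphi\ge1-2\varphi\pi\ge1-\epsilon u^{1+1/\beta}.$$

Afterwards the ratio is nondecreasing in $\tau$, so this bound holds everywhere.

Finally, $|dF'/dF-1|\le\varphi(\psi+\Psi e^{\Psi/2})$. For $\tau\le\tau_0$, both $\psi$ and $\Psi$ are at most $e^{\tau-\tau_0}$. For $\tau>\tau_0$, we have $\Psi\le1+(\tau-\tau_0)/2$. Under $F$, the variable $\tau$ is standard exponential. Therefore

$$\chi^2\le C\varphi^2\Big\{\int_0^{\tau_0}e^{2(\tau-\tau_0)}e^{-\tau}d\tau+e^{-\tau_0}\int_0^\infty(1+v)^2e^{-v/2}dv\Big\}\le C\varphi^2\pi\le C\epsilon^2u^{2+1/\beta}.\qquad∎$$
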